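\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nl}{n_\ell}
\newcommand{\ns}{n_s}
\newcommand{\Vl}{V_\ell}
\newcommand{\Vs}{V_s}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Phibar}{\overline{\Phi}}
\DeclareMathOperator*{\avg}{avg}

\title{Limits of convex losses for simultaneous recovery of locations and
structure from randomly mismatched correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that cameras of known orientation observe directions to structure points
in $\R^d$ along a bipartite Erd\H{o}s--R\'enyi graph of density $p$ with sides of
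sizes $n\le N$. With probability $q$ an observation is a mismatch, that is, the
direction to a randomly chosen wrong point. Hand, Lee and Voroninski proposed to
recover cameras and points together by the convex program ShapeFit. We prove lower
bounds for all convex fits: programs whose objective and constraints each sum one
rotation-invariant convex loss over the observations. For Gaussian positions in
$\R^3$ and $np\gg\log^2N$, no convex fit has the true shape as its only solution
once $q\ge C/\sqrt{\log n}$, while ShapeFit succeeds for $q\le c/\sqrt{\log N}$.
For Gaussian positions with $\log N\ll\min(d,np)$, the threshold for the best
convex fit is exactly $q=\sqrt3-1$, and that of ShapeFit is $0.60\ldots$. Each
lower bound for the class exhibits one wrong scene that scores at least as well as
the truth under every such loss. Uniformly random outlier directions, the usual
model in simulations, behave very differently. In the same three-dimensional
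setting, ShapeFit tolerates them up to the sharp threshold
$(1-q)^4np=\frac{\pi}{24}\log^2N$.
\end{abstract}

\section{Introduction}

In Structure from Motion, a scene and the cameras that photographed it are
reconstructed from image points that have been matched across views. Once the
camera orientations are known, each image point gives the direction from a camera
to a structure point. The classical pipeline uses these directions in two steps. It
locates the cameras from the epipolar geometry of pairs of views, and then it
triangulates the structure. Both steps have to cope with wrong matches.

Hand, Lee and Voroninski \cite{HLV} proposed to replace the two steps by a single
convex program, ShapeFit, run on the bipartite graph of cameras and points. They
proved exact recovery for Gaussian positions and a random graph of density $p$,
when each vertex has adversarially corrupted edges to at most a fraction
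$\gamma=c_3p^4$ of the opposite side. Their theorem needs the dimension $d$ to be
at least of the order of the logarithm of the number of vertices. For $d=3$ they
report simulations in which corrupted observations are uniformly random
directions, and a constant fraction of these is tolerated. It is natural to ask
whether a constant fraction of wrong correspondences can be tolerated in three
dimensions, by ShapeFit or by a better convex loss, and what the best fraction is
in high dimensions.

The three-dimensional guarantees that we know of concern directions between $n$
cameras, and their proofs use triangles. They allow $\gamma$ of order
$p^5/\log^3n$ for ShapeFit \cite{HLV0}, of order $p^{7/3}/\log^{9/2}n$ for the
least unsquared deviations (LUD) program of \"Ozye\c{s}il and Singer
\cite{OS,LSZ}, and of order $p/\sqrt{\log n}$ for reweighting by cycle consistency
\cite{LSL}. Evidence on the weaknesses of convex losses has been empirical. The
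shrinking of long edges and the collapse of solutions are discussed in
\cite{ZCL,LSZ}. In the experiments of \cite{GHLVS}, a purely bipartite formulation
was the best on only one of thirteen data sets. The GLOMAP system \cite{Pan} does
estimate cameras and points together, but with a nonconvex loss. To our knowledge,
the only published obstruction for the problem of \cite{HLV} is their observation
that an adversary must control fewer than half of the edges at each vertex.

In this paper we find obstructions that need no adversary and that apply to all
rotation-invariant convex losses. They come from an asymmetry between the two sides
of the graph. A wrong correspondence is a true ray of the right camera, attached to
the wrong point. Such a ray still leads from the camera toward the scene, so it
carries information about the camera. It carries none about the point to which it
is attached. A convex loss therefore pulls the points inward relative to the
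cameras. A constraint on the scale acts on both sides and cannot cancel this pull.
For uniformly random outliers the asymmetry is absent, and the scale constraint of
ShapeFit cancels the pull exactly in expectation.

The model for a result of this kind is the theorem of Long and Servedio \cite{LS}
that random label noise defeats all convex potential boosters. Compton and Schramm
\cite{CS} prove a barrier for all convex losses in planted linear regression, and
\cite{OKY} proves the failure of one convex relaxation for point-set registration.
We compare reconstructions through the convex order of their residuals, a
classical notion \cite{SS}. This lets the loss be chosen after the data are seen.

\subsection{Problem formulation}

Let $d\ge3$. The true configuration $X$ consists of cameras $t_i\in\R^d$,
$i\in\Vl$, and structure points $p_j\in\R^d$, $j\in\Vs$. Put $\nl=|\Vl|$,
$\ns=|\Vs|$, $n=\min(\nl,\ns)$ and $N=\max(\nl,\ns)$. We call $X$ \emph{Gaussian}
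if its positions are i.i.d.\ $\mathcal N(0,I_d)$. Each pair $e=ij$ belongs to the
edge set $E$ with probability $p$. Each edge is bad with probability $q$ and good
otherwise, which gives $E=E_g\sqcup E_b$. On a good edge we observe
$v_e=(t_i-p_j)/\|t_i-p_j\|$. For bad edges there are two models.
\begin{itemize}
\item \emph{Mismatches:} $v_e=(t_i-p_{J_e})/\|t_i-p_{J_e}\|$, with $J_e$ uniform on
$\Vs\setminus\{j\}$. On good edges we set $J_e=j$.
\item \emph{Uniform outliers:} $v_e$ is uniform on the unit sphere. This is the
noiseless model simulated in \cite{HLV}.
\end{itemize}
All these random choices are independent of each other and of $X$.

Two configurations have the same \emph{shape} if they differ by a translation and
a positive scaling. For a configuration $Y=(y_u)_{u\in\Vl\sqcup\Vs}$ and an edge
$e=ij$, put $y_e=y_i-y_j$. The \emph{residual} of $e$ is
\[
\rho_e(Y)=(a_e,b_e)=\bigl(\ip{y_e}{v_e},\ \|P_{v_e^\perp}y_e\|\bigr)\in\R^2,
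\]
where $P_{v^\perp}$ projects onto the orthogonal complement of $v$. Let
$L(Y)=\sum_ea_e$ and $R(Y)=\sum_eb_e$. ShapeFit minimizes $R(Y)$ subject to
$L(Y)=1$. We omit its centering constraint, which only selects a translate.

\begin{definition}
A \emph{loss} is a lower semicontinuous convex function
$f:\R^2\to(-\infty,\infty]$ with $f(a,-b)=f(a,b)$. Write
$F_f(Y)=\sum_{e\in E}f(\rho_e(Y))$. A \emph{convex fit} is a program
\[
\min_Y F_{f}(Y)\quad\text{subject to}\quad F_{f_k}(Y)\le c_k\ \text{ for all }k,
\]
with any number of losses $f_k$ and real numbers $c_k$. It \emph{recovers} $X$ if
it attains a finite minimum and all of its minimizers have the shape of $X$.
\end{definition}

A loss is nondecreasing in $|b|$, so $F_f$ is convex. Conversely, every function of
$(y_e,v_e)$ that is lower semicontinuous and convex in $y_e$, and is unchanged by
rotations of the world frame, comes from a loss. ShapeFit is a convex fit, since
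$|b|$, $a$ and $-a$ are losses. So is LUD, with $f=(b^2+(1-a)_+^2)^{1/2}$. Their
squared and Huber variants are also convex fits, and one may add depth constraints
$a_e\ge1$ or angular constraints $b_e\le\eps a_e$. The class does not contain
programs that screen or reweight individual edges, nonconvex losses, or lifted
semidefinite relaxations.

\begin{definition}
A configuration $Y'$ \emph{undercuts} $Y$, written $Y'\preceq Y$, if
$F_f(Y')\le F_f(Y)$ for every loss $f$.
\end{definition}

If a configuration of a different shape undercuts $X$, then no convex fit recovers
$X$ (Lemma~\ref{lem:undercut}). This holds even if the losses are chosen with
knowledge of the data and of $X$.

\subsection{Main results}

All limits are taken as $n\to\infty$, and the other parameters may vary with $n$
unless they are called fixed. Our first result concerns the physical dimension.

\begin{theorem}\label{thm:three}
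There are absolute constants $c,C>0$ such that the following holds for Gaussian
$X$ in $\R^3$ with mismatches.
\begin{enumerate}
\item[(a)] Let $np\ge1$ and $q\ge C/\sqrt{\log n}$. With high probability $X$ is
undercut by a configuration that leaves at least half of the structure points in
place and, for at least a fraction $e^{-C/q^2}$ of them, divides the distance to
the origin by at least $100$. In particular, no convex fit recovers $X$.
\item[(b)] Let $np/\log^2N\to\infty$ and $q\le c/\sqrt{\log N}$. With high
probability ShapeFit recovers $X$.
\end{enumerate}
\end{theorem}

Suppose that $np/\log^2N\to\infty$. If also $\log N=O(\log n)$, the two bounds
match up to a constant factor. For $q=C/\sqrt{\log n}$, Chernoff's inequality shows
that the mismatches form an admissible corruption in the sense of \cite{HLV} with
$\gamma=2qp$. Hence, for fixed $p$, the constant-fraction guarantee of \cite{HLV}
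does not extend to $d=3$ for any convex fit.

The wrong scene in Theorem~\ref{thm:three} displaces the outermost Gaussian points.
The next example shows that the whole reconstruction can be lost, even when all
distances between cameras and points are comparable. It models a small camera
motion in front of an object and a background.

\begin{theorem}\label{thm:bounded}
There are absolute constants $c,\delta>0$ such that the following holds in $\R^3$
with mismatches. Fix $q\in(0,1)$ and $0<\theta\le cq$, and let $np\ge1$. Draw the
cameras independently and uniformly from the ball of radius $\theta$ about $0$.
Draw each structure point independently, with probability $1-\delta$ uniformly from
the ball of radius $\theta$ about $(1,0,0)$, and otherwise uniformly from the shell
$1/\delta\le\|x\|\le2/\delta$. With high probability, every configuration within
distance $1/10$ of $X$ at each vertex is undercut by one in which all cameras
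coincide and all structure points are at the same distance from them.
\end{theorem}

In high dimensions we determine the thresholds exactly. Let $q_0\approx0.602$ be
the root in $(0,1)$ of $q(1+q)=\sqrt3\,(1-q)(2-q)$.

\begin{theorem}\label{thm:high}
Let $X$ be Gaussian in $\R^d$ with mismatches. Fix $q\in(0,1)$ and assume
$\log N=o(\min(d,np))$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $q>\sqrt3-1$, no convex fit recovers $X$. Moreover, for some
$\eta=\eta(q)>0$, every $Y$ with
$\sum_{ij\in E}\|y_{ij}-(t_i-p_j)\|\le\eta\sqrt d\,|E|$ is undercut by a
configuration in which all structure points coincide.
\item[(b)] If $q<\sqrt3-1$, then for any fixed $\mu$ with $\sqrt3<\mu<(2-q)/q$, the
convex fit
\begin{equation}\label{eq:hinge}
\min_Y\ \sum_{e\in E}\Bigl(b_e+\mu a_e-\frac{3\mu+\sqrt3}{4}\Bigr)_+
\quad\text{subject to}\quad L(Y)=\Bigl(1-\frac q2\Bigr)|E|
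\end{equation}
recovers $X$.
\item[(c)] ShapeFit recovers $X$ if $q<q_0$, and does not if $q>q_0$.
\end{enumerate}
\end{theorem}

Uniform outliers give a very different picture. The next theorem finds the
asymptotic boundary of exact recovery for the noiseless experiment in \cite{HLV}.

\begin{theorem}\label{thm:uniform}
Let $X$ be Gaussian in $\R^3$ with uniform outliers, and assume
$np/\log^2N\to\infty$. Put
\[
\Lambda=\frac{(1-q)^4\,np}{\log^2N}.
\]
With high probability, ShapeFit recovers $X$ if $\liminf\Lambda>\pi/24$, and does
not if $\limsup\Lambda<\pi/24$.
\end{theorem}

Thus, on the same three-dimensional scenes and graphs, ShapeFit tolerates every
fixed rate $q<1$ of uniform outliers, and no convex fit tolerates any fixed rate
$q>0$ of mismatches. On dense graphs the failure is not caused by a lack of
information, because the classical two steps succeed when each is done by voting.
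This is the usual consensus argument, which we record for comparison.

\begin{proposition}\label{prop:vote}
Suppose that the positions in $X$ are independent and have densities, that $q<1$ is
fixed, and that $np^2/\log N\to\infty$. With high probability, the shape of $X$ can
be found from mismatched observations with polynomially many exact arithmetic
operations.
\end{proposition}

\subsection{Organization of the paper}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:proofs} develops the
deterministic tools, then the probabilistic ones, and then proves the results in
the order stated.

\subsection{Notation}\label{sec:notation}

We write $X=(x_u)$, so that $x_i=t_i$, $x_j=p_j$ and $x_{ij}=t_i-p_j$. For $x\ne0$
let $\hat x=x/\|x\|$, and let $P_e=P_{x_e^\perp}$ for every pair $e=ij$. We often
use the inequality
\begin{equation}\label{eq:unit}
\|\hat x-\widehat{x-y}\|\le2\|y\|/\|x\|.
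\end{equation}
Put $\alpha=1-q$ and $M=p\nl\ns$. The expected degree of a vertex $u$ is $D_u$, and
$D_u\ge np$. A \emph{motion} is a family $h=(h_u)$ of vectors, with
$h_{ij}=h_i-h_j$. Define
\[
\|h\|_1=\avg_{i}\|h_i\|+\avg_j\|h_j\|=\frac1M\sum_uD_u\|h_u\|,
\]
\[
\Phi(h)=\frac1{\alpha M}\sum_{e\in E_g}\|P_eh_e\|,\qquad
\Phibar(h)=\avg_{i\in\Vl,\,j\in\Vs}\|P_{ij}h_{ij}\|.
\]
A motion is \emph{trivial} if $h_u=\beta x_u+w$ for a scalar $\beta$ and a vector
$w$. Adding a trivial motion changes neither $\Phi$ nor $\Phibar$. We call $h$
\emph{reduced} if adding a trivial motion cannot decrease $\|h\|_1$.

The letters $c,C$ denote positive absolute constants that may change between
occurrences. ``With high probability'' means with probability tending to one, and
$O_P(s)$ denotes a random variable whose ratio to $s$ is bounded in probability.

\section{Proofs}\label{sec:proofs}

The proofs rest on four facts.
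\begin{itemize}
\item When two configurations have the same value of $L$, it is enough to compare
them under nonnegative losses that vanish at a chosen point $(m,0)$
(Lemma~\ref{lem:undercut}).
\item Under such a loss, long edges that occur at all angles cost much more than
edges with residuals near $(m,0)$ (Lemma~\ref{lem:arcs}).
\item The true shape is the only minimizer if the good edges can absorb the forces
at the vertices (Lemma~\ref{lem:force}).
\item In a Gaussian scene, every nontrivial motion rotates the good edges by a
definite amount (Lemmas~\ref{lem:rigid3} and~\ref{lem:rigidhigh}).
\end{itemize}
The first two are used for the lower bounds, and the last two for the recovery
statements.

\subsection{Undercutting defeats every convex fit}

\begin{lemma}\label{lem:undercut}
(i) If $Y'\preceq Y$ and a convex fit has a minimizer with the shape of $Y$, then
it has a minimizer with the shape of $Y'$.

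(ii) Let $m>0$. Suppose that $L(Y')=L(Y)$, and that $F_f(Y')\le F_f(Y)$ for every
finite loss with $f\ge0$ and $f(m,0)=0$. Then $Y'\preceq Y$.
\end{lemma}

\begin{proof}
(i) If $f$ is a loss and $s>0$, then $f(s\,\cdot)$ is a loss, so $sY'\preceq sY$.
Translations do not change residuals. Hence $sY'$ is feasible and optimal whenever
a translate of $sY$ is.

(ii) Let $f$ be a finite loss. Averaging a subgradient at $(m,0)$ with its
reflection gives a subgradient of the form $(\beta,0)$. The loss
$f(a,b)-f(m,0)-\beta(a-m)$ is nonnegative and vanishes at $(m,0)$. The subtracted
terms have the same sum for $Y$ and $Y'$, so $F_f(Y')\le F_f(Y)$. Any other loss
that is not identically $\infty$ is the increasing pointwise limit of its Moreau
envelopes, which are finite losses.
\end{proof}

Divide $[0,\pi]$ into sixteen intervals of equal length, which we call \emph{arcs}.

\begin{lemma}\label{lem:arcs}
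Let $m>0$, and let $f\ge0$ be a finite loss with $f(m,0)=0$. For $s>0$, let $W(s)$
be the maximum of $f$ on the disc of radius $s$ about $(m,0)$.

(i) If $\|y_e-mv_e\|\le s$, then $f(\rho_e(Y))\le\|y_e-mv_e\|\,W(s)/s$.

(ii) There is an arc $I$, depending only on $f$, $m$ and $s$, such that
$f(\rho_e(Y))\ge W(s)$ whenever $\angle(y_e,v_e)\in I$ and $0.98\|y_e\|\ge s+m$.
\end{lemma}

\begin{proof}
The distance from $\rho_e(Y)$ to $(m,0)$ is $\|y_e-mv_e\|$, so (i) follows from
convexity along rays from $(m,0)$.

The maximum $W(s)$ is attained at a point $z_0=(m,0)+s\nu$, where
$\nu=(\cos\phi,\sin\phi)$. By symmetry we may take $\phi\in[0,\pi]$. A subgradient
$g$ at $z_0$ satisfies $\ip{g}{z-z_0}\le f(z)-f(z_0)\le0$ on the disc, so it is a
nonnegative multiple of $\nu$. Therefore $f\ge W(s)$ on the half-plane
$\ip{z-z_0}{\nu}\ge0$, which contains every $z$ with $\ip z\nu\ge s+m$. Let $I$ be
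an arc containing $\phi$. The residual has polar coordinates $\|y_e\|$ and
$\angle(y_e,v_e)$, and $\cos(\pi/16)>0.98$. This proves (ii).
\end{proof}

\subsection{Small forces imply exact recovery}

Consider a program that minimizes $F_f(Y)$ subject to $L(Y)=L(X)$, where $f$ is
finite and $L(X)>0$. Suppose that vectors $g_e$ satisfy
\begin{equation}\label{eq:subgrad}
F_f(X+h)\ge F_f(X)+\sum_{e\in E}\ip{g_e}{h_e}+\sum_{e\in E_g}\|P_eh_e\|
\quad\text{for all }h,
\end{equation}
and put $\lambda=\sum_e\ip{g_e}{x_e}/L(X)$. By homogeneity, ShapeFit is equivalent
to such a program when $L(X)>0$. For ShapeFit we always take $g_e=0$ on $E_g$ and
$g_e=\widehat{P_{v_e^\perp}x_e}$ on $E_b$, which is defined almost surely. Then
\eqref{eq:subgrad} holds and $\lambda=R(X)/L(X)$.

\begin{lemma}\label{lem:force}
(i) Let $w_e\perp x_e$ be vectors of norm at most $s<1$ that vanish on $E_b$. Define
$\Psi$ and the \emph{forces} $\psi_u$ by
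\[
\Psi(h)=\sum_{e\in E}\ip{g_e+w_e-\lambda v_e}{h_e}=\sum_u\ip{\psi_u}{h_u}.
\]
If $|\Psi(h)|<(1-s)\alpha M\Phi(h)$ for every reduced $h\ne0$, then the program
recovers $X$.

(ii) If ShapeFit recovers $X$, then $L(X)>0$ and every motion $h$ satisfies
\begin{equation}\label{eq:necessary}
\sum_{e\in E_g}\|P_eh_e\|+\sum_{e\in E}\ip{g_e-\lambda v_e}{h_e}\ge0.
\end{equation}
\end{lemma}

\begin{proof}
(i) By the choice of $\lambda$ and $w_e$, the form $\Psi$ vanishes on trivial
motions. The hypothesis therefore holds for all nontrivial $h$. If $X+h$ is
feasible, then $L(h)=0$. Since $\ip{w_e}{h_e}\le s\|P_eh_e\|$, inequality
\eqref{eq:subgrad} gives
\[
F_f(X+h)-F_f(X)\ge\Psi(h)+(1-s)\alpha M\Phi(h).
\]
This is positive unless $h$ is trivial, and a trivial motion with $L(h)=0$ is a
translation.

(ii) A positive multiple of $X$ is feasible and optimal. Hence $L(X)>0$, and
$R-\lambda L\ge0$ wherever $L>0$, with equality at $X$. The left side of
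\eqref{eq:necessary} is the derivative of $R-\lambda L$ at $X$ in the direction $h$.
\end{proof}

\subsection{Sums over random graphs concentrate}

\begin{lemma}\label{lem:average}
Consider mismatches with $np\ge1$. Let all positions be independent, with one law
for the cameras and one for the points. Let $\phi_e$ be a function of
$(t_i,p_j,p_{J_e})$ and of the type of $e$, good or bad, the same function for all
edges. If its second moment is at most $K$ for each type, then
$M^{-1}\sum_{e\in E}\phi_e=\E\phi_e+O_P(\sqrt{K/n})$.
\end{lemma}

\begin{proof}
Condition on $E_g$, $E_b$ and the labels $J_e$. Since $|E_g|$ and $|E_b|$ have
variance at most $M$, the conditional mean is $\E\phi_e+O_P(\sqrt{K/M})$. Two terms
are conditionally independent unless their index sets $\{i,j,J_e\}$ meet, and their
covariance is always at most $K$. The expected number of ordered pairs of edges
whose index sets meet is at most $M+CM^2/n$. As $M\ge n$, the expected conditional
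variance is at most $CK/n$. Apply Chebyshev's inequality.
\end{proof}

The next lemma uses the symmetrization and contraction argument familiar from
embeddings of subspaces of $L_1$ \cite{Tal}. We need the following form of the
contraction principle \cite[Theorem 4.12]{LT}. For independent uniform signs
$\eps_e$ and a bounded set $T$ of real vectors $(z_e)$,
\[
\E\sup_{z\in T}\Bigl|\sum_e\eps_e|z_e|\Bigr|\le
2\,\E\sup_{z\in T}\Bigl|\sum_e\eps_ez_e\Bigr|.
\]

\begin{lemma}\label{lem:sparse}
Let $k\le3$, and let $A_{ij}$ be fixed $k\times k$ matrices of operator norm at
most one. If $\alpha np\ge\log N$, then, for motions with values in $\R^k$,
\[
\E\sup_{\|h\|_1\le1}\Bigl|\frac1{\alpha M}\sum_{e\in E_g}\|A_eh_e\|
-\avg_{i,j}\|A_{ij}h_{ij}\|\Bigr|\le C\sqrt{\frac{\log N}{\alpha np}}.
\]
\end{lemma}

\begin{proof}
Pairs belong to $E_g$ independently with probability $\alpha p$. By symmetrization,
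the left side is at most
$\frac2{\alpha M}\E\sup_h\bigl|\sum_{E_g}\eps_e\|A_eh_e\|\bigr|$. Write
$\|y\|=\sqrt{\pi/2}\,\E|\ip\omega y|$ with $\omega\sim\mathcal N(0,I_k)$, move this
expectation outside the supremum, and apply the contraction principle. The
resulting expression is linear in $h$, and we obtain the bound
\[
C\,\E\max_u\frac1{\alpha D_u}\Bigl\|\sum_{e\in E_g,\ e\ni u}\eps_eA_e^{T}\omega\Bigr\|.
\]
Given $\omega$, each coordinate of the inner sum is a sum of independent centered
variables bounded by $\|\omega\|$, with total variance at most
$\alpha D_u\|\omega\|^2$. Bernstein's inequality and a union bound over the at most
$6N$ coordinates complete the proof.
\end{proof}

\subsection{Gaussian scenes are rigid}

The three-dimensional estimate starts from the rigidity of nonplanar 4-cycles,
which is also the starting point of \cite{HLV}.

\begin{lemma}\label{lem:rigid3}
Let $X$ be Gaussian in $\R^3$, and let $\alpha np/\log^2N\to\infty$. With high
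probability, uniformly over reduced motions $h$,
\[
\|h\|_1\le C\sqrt{\log N}\,\Phibar(h)\qquad\text{and}\qquad
\Phi(h)=(1+o(1))\Phibar(h).
\]
\end{lemma}

\begin{proof}
Place $K_{3,3}$ on six fixed points of $\R^3$, no four of them coplanar. Suppose
that a motion of these points has $h_e=\beta_ex_e$ on all nine edges. The edge
vectors of a 4-cycle span $\R^3$, so their only linear relation is the one that
closes the cycle. Hence $\beta_e$ is constant on each 4-cycle, and the motion is
trivial. Thus the kernel of $h\mapsto(P_eh_e)_e$ is the four-dimensional space of
trivial motions. By continuity, its smallest nonzero singular value stays bounded
below when the six points vary in six small fixed balls. We also take the balls so
small that the three points on each side stay uniformly far from collinear.

With high probability, each ball contains a constant fraction of the vertices of the
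appropriate side, and $\max_u\|x_u\|\le C\sqrt{\log N}$. Choose one such vertex,
an \emph{anchor}, from each ball. Given $h$, we can subtract a trivial motion to
obtain $h'$ with
\[
\sum_{w\text{ anchor}}\|h'_w\|\le C\sum_{e\in K_{3,3}}\|P_eh_e\|.
\]
Let $u$ be any vertex, and let $w_1,w_2,w_3$ be the anchors on the opposite side.
For every $z\in\R^3$,
\[
\|z\|\le C\sum_{k=2}^3\|z\times(x_{w_1}-x_{w_k})\|
\le C\sum_{k=1}^3\|z\times(x_u-x_{w_k})\|
\le C\sqrt{\log N}\sum_{k=1}^3\|P_{uw_k}z\|.
\]
Taking $z=h'_u$ gives
\[
\|h'_u\|\le C\sqrt{\log N}\Bigl(\sum_{k=1}^3\|P_{uw_k}(h_u-h_{w_k})\|
+\sum_{e\in K_{3,3}}\|P_eh_e\|\Bigr).
\]
For reduced $h$ we have $\|h\|_1\le\|h'\|_1$. Average the last display over $u$ on
each side, and then over all choices of anchors. Each term in parentheses has
average at most $C\Phibar(h)$, which proves the first claim. By
Lemma~\ref{lem:sparse}, applied given $X$, and Markov's inequality,
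$|\Phi(h)-\Phibar(h)|=o(\|h\|_1/\sqrt{\log N})$ uniformly in $h$. The second claim
follows.
\end{proof}

\begin{lemma}\label{lem:rigidhigh}
Under the assumptions of Theorem~\ref{thm:high}, rescale $X$ by $1/\sqrt{2d}$. With
high probability the following hold uniformly.
\begin{enumerate}
\item[(i)] $\|x_u\|^2=\frac12+o(1)$, and $\ip{x_u}{x_w}=o(1)$ for $u\ne w$.
\item[(ii)] Each vertex $u$ has $(\alpha+o(1))D_u$ good edges and $(q+o(1))D_u$ bad
edges.
\item[(iii)] For all coefficients $|c_e|\le1$, the sums $\sum_{e=uw\in E}c_ex_w$ and
$\sum_{e\in E_b,\,e\ni u}c_ep_{J_e}$ over edges at $u$ have norm $o(D_u)$.
\item[(iv)] $\|h\|_1\le C\Phi(h)$ for all reduced $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statements (i) and (ii) follow from the inequalities of Bernstein and Chernoff and
a union bound. In the same way, no point is the label $J_e$ of more than $o(D_u)$
bad edges at $u$. Expanding the squared norms and using (i) gives (iii).

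For (iv), let $\mathcal A$ denote $(\alpha M)^{-1}\sum_{e=ij\in E_g}$. For real
numbers $\beta=(\beta_u)$, let $\bar\beta$ be their mean over the cameras. The
triangle inequality gives $\|\beta-\bar\beta\|_1\le3\avg_{i,j}|\beta_i-\beta_j|$.
By Lemma~\ref{lem:sparse} with $k=1$, with high probability
\begin{equation}\label{eq:poincare}
\|\beta-\bar\beta\|_1\le4\,\mathcal A|\beta_i-\beta_j|\quad\text{for all }\beta.
\end{equation}
The same inequality then holds for vectors $\beta_u\in\R^d$, as we see by applying
it to $\ip{\beta_u}\omega$ and integrating over a Gaussian vector $\omega$.

Given $h$, put $\beta_u=2\ip{h_u}{x_u}$. By (iii), with $c_e$ chosen as signs,
$\mathcal A(|\ip{h_i}{x_j}|+|\ip{h_j}{x_i}|)=o(\|h\|_1)$. By (i), we have
$P_e(x_i+x_j)=x_i+x_j+o(1)$ and $\|x_e\|=1+o(1)$. Hence
\[
\ip{P_eh_e}{x_i+x_j}=\frac{\beta_i-\beta_j}2+\eps_e,\qquad
\ip{h_e}{\hat x_e}=\frac{\beta_i+\beta_j}2+\eps_e',
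\]
where $\mathcal A(|\eps_e|+|\eps_e'|)=o(\|h\|_1)$. The first identity and
\eqref{eq:poincare} give $\|\beta-\bar\beta\|_1\le C\Phi(h)+o(\|h\|_1)$. Let
$h'=h-\bar\beta X$, and note that $|\bar\beta|\le2\|h\|_1$. The second identity gives
\[
\mathcal A\|h'_e\|\le\Phi(h)+\mathcal A|\ip{h'_e}{\hat x_e}|\le C\Phi(h)+o(\|h\|_1).
\]
By the vector form of \eqref{eq:poincare}, a translate of $h'$ has norm at most
$C\Phi(h)+o(\|h\|_1)$. If $h$ is reduced, this norm is at least $\|h\|_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

For part (a) we pull all far vertices inward, and restore the value of $L$ by
pushing some cameras outward. A distant camera sees almost all points, including
mismatched ones, in nearly the same direction. Moving it radially is therefore
cheap. The gain comes from the mismatched edges at the far points.

\begin{proof}[Proof of (a)]
We will choose a small constant $\delta\le1/100$, and then a constant $C_1$ that is
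large in terms of $\delta$. The constants $c,C$ in this proof depend on neither. Put
\[
r=C_1/q,\qquad m=\delta r,
\]
and assume $q\ge2C_1/\sqrt{\log n}$, so that $C_1\le r\le\frac12\sqrt{\log n}$. For
$g\sim\mathcal N(0,I_3)$ let $\tau(s)=\P(\|g\|>s)$. Then
$e^{-s^2/2}\le\tau(s)\le C(1+s)e^{-s^2/2}$. Write $\tau=\tau(r)$ and
$\nu=\P(m/4\le\|g\|\le m/2)$. For large $C_1$ we have $9\tau\le\delta\nu$.

We apply Lemma~\ref{lem:average} to a bounded number of functions, none of which
depends on a loss. Their second moments are $O(\log n)$, and each bound that we use
is at least a constant times $n^{-1/4}M$. The errors in the lemma are therefore
negligible.

\medskip\noindent\textbf{Step 1: the wrong scene.}
Call a vertex \emph{far} if $\|x_u\|>r$, and call a camera \emph{middle} if
$m/4\le\|t_i\|\le m/2$. Obtain $Y^0$ from $X$ by moving each far vertex to
$m\hat x_u$. Obtain $Y^1$ from $Y^0$ by also moving each middle camera to
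$m\hat t_i$. The contribution of an edge to $L(X)-L(Y^0)$ is
\[
\one_{\|t_i\|>r}(\|t_i\|-m)\ip{\hat t_i}{v_e}
+\one_{\|p_j\|>r}(\|p_j\|-m)\ip{-\hat p_j}{v_e}.
\]
By \eqref{eq:unit}, $\E[\ip{\hat t_i}{v_e}\mid t_i]=1-O(1/\|t_i\|)$. Also
$\E[\|g\|\mid\|g\|>r]=r+O(1/r)$. So the first term has mean between $0.9r\tau$ and
$1.1r\tau$. The second term has the same mean on a good edge, and mean zero on a
bad edge. Similarly, the contribution of an edge to $L(Y^1)-L(Y^0)$ has mean at
least $0.4m\nu$. Hence, with high probability,
\[
0<L(X)-L(Y^0)\le3r\tau M,\qquad L(Y^1)-L(Y^0)\ge m\nu M/3.
\]
There is therefore a number $0<\xi\le9\tau/(\delta\nu)\le1$ such that
\[
X'=(1-\xi)Y^0+\xi Y^1
\]
satisfies $L(X')=L(X)$. With high probability, the fraction of far structure points
lies between $e^{-r^2}$ and $1/2$. In $X'$ they lie at radius $m\le r/100$, and the
other structure points have not moved. So $X'$ has the form claimed, and its shape
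is not that of $X$.

By Lemma~\ref{lem:undercut}, it remains to show $F_f(X')\le F_f(X)$ for finite
losses with $f\ge0=f(m,0)$. Let $E^0$ be the set of edges with a far endpoint, and
$E^1$ the set of edges at middle cameras. By convexity and nonnegativity,
\begin{equation}\label{eq:costgain}
F_f(X')-F_f(X)\le
\underbrace{\sum_{E^0}f(\rho_e(Y^0))+\xi\sum_{E^1}f(\rho_e(Y^1))}_{\text{cost}}
-\underbrace{\sum_{E^0}f(\rho_e(X))}_{\text{gain}}.
\end{equation}
In the notation of Lemma~\ref{lem:arcs}, put $W_1=W(0.9r)$ and $W_2=W(1.02r)$.

\medskip\noindent\textbf{Step 2: the cost.}
Give each term of the cost a \emph{pivot}: a far endpoint in the first sum, and the
middle camera in the second. In the relevant configuration $Y$, the pivot lies at
radius $m$, and the other endpoint $w$ has $\|y_w\|\le\min(\|x_w\|,r)$. Thus
$s_e=\|y_e-mv_e\|$ is at most $2m+\min(\|x_w\|,r)$. In particular $s_e\le1.02r$,
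and $s_e\le0.9r$ unless $\|x_w\|>0.88r$. Lemma~\ref{lem:arcs}(i) gives
\[
f(\rho_e(Y))\le\frac{s_e}{0.9r}W_1+\one_{\|x_w\|>0.88r}W_2.
\]
By \eqref{eq:unit},
\[
s_e\le\begin{cases}
8\|p_{J_e}\|+\|p_j\|&\text{if the pivot is a camera,}\\
2\|t_i\|&\text{if the pivot is a point and $e$ is good,}\\
2m+\|t_i\|&\text{if the pivot is a point and $e$ is bad.}
\end{cases}
\]
These bounds, and the indicator above, involve only positions that are independent
of the pivot. Lemma~\ref{lem:average} now shows that the cost is at most
\[
CM\Bigl[\frac{\tau+qm\tau+\xi\nu}{r}\,W_1+(\tau+\xi\nu)\,\tau(0.88r)\,W_2\Bigr].
\]
Using $\xi\nu\le9\tau/\delta$ and $1/r=q/C_1$, we obtain
\begin{equation}\label{eq:cost}
\text{cost}\le CM\Bigl[\Bigl(\delta+\frac1{\delta C_1}\Bigr)q\tau W_1
+\frac{r^2e^{-0.88r^2}}{\delta}W_2\Bigr].
\end{equation}

\medskip\noindent\textbf{Step 3: the gain.}
On a bad edge, $\hat p_j$ is uniform and independent of $(t_i,v_e,\|p_j\|)$. If
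$\|t_i\|\le1$ and $\|p_j\|>r$, the angle between $x_e$ and $-p_j$ is $O(1/r)$.
Hence, with high probability, for each arc $I$ and each $r'\in\{r,1.1r\}$ there are
at least $cq\tau(r')M$ bad edges with
\[
\|t_i\|\le1,\qquad\|p_j\|>r',\qquad\angle(x_e,v_e)\in I.
\]
These edges lie in $E^0$. We have $0.98(r-1)\ge0.9r+m$ and
$0.98(1.1r-1)\ge1.02r+m$. Apply Lemma~\ref{lem:arcs}(ii) with $s=0.9r$ and with
$s=1.02r$, and average the two bounds. Since $q\ge1/r$, this gives
\begin{equation}\label{eq:gain}
\text{gain}\ge cM\bigl[q\tau W_1+r^{-1}e^{-0.605r^2}W_2\bigr].
\end{equation}
For small $\delta$ and then large $C_1$, each coefficient in \eqref{eq:cost} is
smaller than the corresponding one in \eqref{eq:gain}. So \eqref{eq:costgain} is
nonpositive for all $f$ at once.
\end{proof}

\begin{proof}[Proof of (b)]
Let $q\le q_1=c_1/\sqrt{\log N}$, where $c_1$ is a small constant. As
$q_1np/\log N\to\infty$, with high probability every vertex $u$ has at most $2D_u$
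edges and at most $2q_1D_u$ bad edges. Lemma~\ref{lem:average} and
$n^{-1/2}=o(q_1)$ give $L(X)\ge cM$ and $R(X)\le Cq_1M$, so $\lambda\le Cq_1$. Take
$w_e=0$ in Lemma~\ref{lem:force}. Then $\|\psi_u\|\le Cq_1D_u$. For reduced
$h\ne0$, Lemma~\ref{lem:rigid3} gives
\[
|\Psi(h)|\le Cq_1M\|h\|_1\le Cc_1M\Phi(h)<\alpha M\Phi(h)
\]
if $c_1$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

\begin{proof}
Call the points in the shell the \emph{background}. Call an edge \emph{wide} if it
is bad and $p_j$ or $p_{J_e}$ is in the background. By Lemma~\ref{lem:average}, with
high probability there are at most $3q\delta M$ wide edges. On every other edge,
$\|\hat p_j+v_e\|\le C\theta$ by \eqref{eq:unit}.

Let $Z$ be the configuration with all cameras at $0$ and with points $\hat p_j$.
Then $L(Z)/M=1+O(\delta+\theta)$. Next consider $L(X)/M$. The edges at foreground
points contribute $1+O(\delta+\theta)$. The good edges at background points
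contribute between $0$ and $2+O(\theta)$. The bad edges at background points
contribute $O(\theta)$, because there $p_j$ is centered and independent of $v_e$.
Consequently, if $\delta$ and $\theta$ are small and $Y$ is within $1/10$ of $X$ at
each vertex, then $m=L(Y)/L(Z)$ lies in $[1/2,4]$. We show that $mZ\preceq Y$.

Let $f\ge0$ be a finite loss with $f(m,0)=0$, and put $s=0.9/\delta$. In $mZ$, the
distance from the residual to $(m,0)$ is $m\|\hat p_j+v_e\|$. This is at most $8$
on wide edges and at most $C\theta$ on the others. By Lemma~\ref{lem:arcs}(i),
\[
F_f(mZ)\le C(\theta+q\delta)\,\delta M\,W(s).
\]
On the other hand, by Lemma~\ref{lem:average}, for each arc there are at least
$cq\delta M$ bad edges at background points for which $\angle(-p_j,v_e)$ lies in
the middle half of the arc. On these edges $\|y_e+p_j\|\le1$. For small $\delta$ it
follows that $\angle(y_e,v_e)$ lies in the arc and that $0.98\|y_e\|\ge s+m$. By
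Lemma~\ref{lem:arcs}(ii),
\[
F_f(Y)\ge cq\,\delta M\,W(s).
\]
Hence $F_f(mZ)\le F_f(Y)$ when $\delta$ and $\theta/q$ are small. The events used
do not depend on $Y$ or $f$, and Lemma~\ref{lem:undercut}(ii) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}

Rescale $X$ by $1/\sqrt{2d}$ and assume the conclusions of
Lemma~\ref{lem:rigidhigh}. Then $v_e=t_i-p_{J_e}+o(1)$ on all edges, and
\begin{equation}\label{eq:twopoints}
\rho_e(X)=(1,0)+o(1)\ \text{ on }E_g,\qquad
\rho_e(X)=\bigl(\tfrac12,\tfrac{\sqrt3}2\bigr)+o(1)\ \text{ on }E_b.
\end{equation}
In particular, $L(X)=(1-q/2+o(1))|E|$.

\begin{proof}[Proof of (a)]
Let $Z$ have the true cameras and all structure points at $0$. Every edge, good or
bad, has $\rho_e(Z)=(\frac12,\frac12)+o(1)$. Let $Y$ be as in the statement,
rescaled along with $X$, and put $Z'=(L(Y)/L(Z))Z$. Then $L(Z')=L(Y)$, and all
residuals of $Z'$ lie within $O(\eta)+o(1)$ of $(1-q/2,\,1-q/2)$.

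The triangle with vertices $(1,0)$ and $(\frac12,\pm\frac{\sqrt3}2)$ is the set
$\{a\ge\frac12,\ |b|\le\sqrt3(1-a)\}$. It contains $(1-q/2,\,1-q/2)$ in its
interior precisely when $\sqrt3-1<q<1$. Let $A$ and $B$ be the mean residuals of
$Y$ on $E_g$ and on $E_b$, and let $B^-$ be the reflection of $B$ in the $a$-axis.
The residual is a 1-Lipschitz function of $y_e$, so $A$ and $B$ are within
$O(\eta/\min(q,\alpha))+o(1)$ of the two points in \eqref{eq:twopoints}. For small
$\eta$, the triangle $ABB^-$ is therefore nondegenerate and contains every residual
of $Z'$.

Let $f$ be a finite loss, and let $\ell$ be the affine function that agrees with $f$
at $A$, $B$ and $B^-$. Then $f\le\ell$ on the triangle. Since $f(B)=f(B^-)$, the
function $\ell$ depends only on $a$. Hence
\[
F_f(Z')\le\sum_e\ell(\rho_e(Z'))=\sum_e\ell(\rho_e(Y))
=|E_g|f(A)+|E_b|f(B)\le F_f(Y),
\]
where the last step is Jensen's inequality. Now apply Lemma~\ref{lem:undercut}.
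\end{proof}

\begin{proof}[Proof of (b)]
After a further rescaling by $1+o(1)$, the configuration $X$ is feasible for
\eqref{eq:hinge}. By \eqref{eq:twopoints}, the argument of the positive part tends
to $(\mu-\sqrt3)/4>0$ on good edges, and to the negative of this number on bad
edges. So \eqref{eq:subgrad} holds with $g_e=\mu v_e$ on $E_g$ and $g_e=0$ on $E_b$,
and $\lambda\to2\alpha\mu/(2-q)$. On good edges take
\begin{equation}\label{eq:certificate}
w_e=sP_e(t_i+p_j)=s(t_i+p_j)+o(1)
\end{equation}
with $s=q\mu/(2-q)<1$. These vectors have norm $s+o(1)$.

Up to $o(1)$, the vector $g_e+w_e-\lambda v_e$ is a combination of $t_i$, $p_j$ and
$p_{J_e}$ with coefficients that depend only on the type of $e$. By
Lemma~\ref{lem:rigidhigh}(ii) and (iii), only the multiples of $x_u$ contribute to
$\psi_u$ at leading order. This gives
\[
\psi_i/D_i=\bigl(\alpha(\mu+s)-\lambda\bigr)t_i+o(1),\qquad
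\psi_j/D_j=\alpha(\mu-s-\lambda)\,p_j+o(1).
\]
Both coefficients tend to zero, so $|\Psi(h)|=o(M\|h\|_1)$. Lemmas
\ref{lem:rigidhigh}(iv) and~\ref{lem:force}(i) give recovery.
\end{proof}

\begin{proof}[Proof of (c)]
For ShapeFit, $\lambda\to\sqrt3q/(2-q)$, and on bad edges
$g_e=(t_i-2p_j+p_{J_e})/\sqrt3+o(1)$. With $w_e$ as in \eqref{eq:certificate}, the
same calculation gives
\[
\psi_i/D_i=\Bigl(\alpha s+\frac q{\sqrt3}-\lambda\Bigr)t_i+o(1),\qquad
\psi_j/D_j=\Bigl(\frac{2q}{\sqrt3}-\alpha(s+\lambda)\Bigr)p_j+o(1).
\]
Both coefficients tend to zero if we choose
\[
s=\frac{q(1+q)}{\sqrt3\,(1-q)(2-q)}.
\]
This number increases with $q$ and equals $1$ at $q_0$. If $q<q_0$, recovery follows
as in (b). If $q>q_0$, take $h_i=t_i$ and $h_j=-p_j$, the motion that expands the
cameras and shrinks the structure. Then $h_e=t_i+p_j$, and the left side of
\eqref{eq:necessary} equals
\[
\sum_{E_g}\bigl(\|P_eh_e\|-\ip{w_e}{h_e}\bigr)+\Psi(h)=(1-s+o(1))|E_g|<0.
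\]
By Lemma~\ref{lem:force}(ii), ShapeFit does not recover $X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

With uniform outliers the forces are centered. The threshold is set by a vertex
that is both far away and subject to an unusually large force.

Let $\kappa=\pi/4$, the mean sine of the angle between a fixed direction and a
uniform direction in $\R^3$. Given $X$, a bad edge has $\E v_e=0$ and, by symmetry
about $x_e$, $\E g_e=\kappa\hat x_e$. For every pair $e=ij$ define
\[
\zeta_e=\one_{e\in E}\,(\alpha g_e-q\kappa v_e).
\]
Given $X$, these vectors are independent and have norm at most one. For every unit
vector $z$,
\begin{equation}\label{eq:moments}
\E\zeta_e=0,\qquad\E\ip{\zeta_e}z^2=p\bigl(\kappa^2/3+O(\alpha)\bigr).
\end{equation}
Put $Z_i=\sum_j\zeta_{ij}$ and $Z_j=-\sum_i\zeta_{ij}$. With high probability, every
vertex $u$ has degree at most $2D_u$, and $H=p\sum_{i,j}\|x_{ij}\|$ lies between
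$cM$ and $CM$. Chebyshev's inequality, applied given $X$, shows that
\begin{equation}\label{eq:LR}
L(X)=\alpha H+O_P(\sqrt M),\qquad R(X)=q\kappa H+O_P(\sqrt M).
\end{equation}
We also use that $\E\|z\times g\|=\sqrt{\pi/2}$ for a unit vector $z$ and
$g\sim\mathcal N(0,I_3)$. The constant in the theorem arises as
$(\kappa^2/3)/(\pi/2)=\pi/24$. Below, $\avg_w$ runs over the side opposite to $u$.

\begin{proof}[Proof of recovery]
Assume $\liminf\Lambda>\pi/24$. Then $\alpha\ge(np)^{-1/4}$ for large $n$, and so
$\alpha^{-3}M^{-1/2}\le N^{-1/4}$. By \eqref{eq:LR}, $L(X)>0$ with high
probability, and $\lambda=q\kappa/\alpha+O_P(\alpha^{-2}M^{-1/2})$. Take $w_e=0$ in
Lemma~\ref{lem:force}, and put $\omega_u=\|Z_u\|/(\alpha^2D_u)$. Then
\begin{equation}\label{eq:psiuniform}
\frac{|\Psi(h)|}{\alpha M}\le\frac1M\sum_uD_u\,\omega_u\|h_u\|+O_P(N^{-1/4})\|h\|_1.
\end{equation}

\medskip\noindent\textbf{Step 1: the force at a vertex.}
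Let $\sigma^2=\kappa^2/3+C\alpha$, so that $p\sigma^2$ bounds the variance in
\eqref{eq:moments}. Since $\alpha/\Lambda=\Lambda^{-3/4}(\log^2N/np)^{1/4}\to0$, we
have $\limsup\sigma^2/\Lambda<\pi/2$. Fix a small $\eps>0$ and put
$S_u=\|Z_u\|/((1+\eps)\sigma\sqrt{D_u})$. Bernstein's inequality on a finite net
of the sphere gives, for large $n$,
\begin{equation}\label{eq:tail}
\P(S_u>s\mid X)\le C_\eps e^{-s^2/2}\qquad\text{for }0\le s\le3\sqrt{\log N}.
\end{equation}
So with high probability $S_u\le3\sqrt{\log N}$ for all $u$. Also, the expectation
of $\exp\frac{S_u^2+\|x_u\|^2}{2(1+\eps)}$ on the event $S_u\le3\sqrt{\log N}$ is
bounded in terms of $\eps$. By Markov's inequality and a union bound, with high
probability
\[
S_u\|x_u\|\le\tfrac12\bigl(S_u^2+\|x_u\|^2\bigr)\le(1+2\eps)\log N
\quad\text{for all }u.
\]
Now $\omega_u\le(1+\eps)\sigma S_u/(\sqrt\Lambda\log N)$. If $\eps$ is small, there
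is therefore $\eta>0$ such that, for every fixed $K$, with high probability
\begin{equation}\label{eq:forcebound}
\omega_u\le(1-\eta)^2\frac{\sqrt{\pi/2}}{\|x_u\|+K}\quad\text{for all }u.
\end{equation}

\medskip\noindent\textbf{Step 2: each vertex can absorb its force.}
We claim that, for a large fixed $K$, with high probability
\[
\avg_w\one_{\|x_w\|\le K}\|y-z\times x_w\|\ge(1-\eta)\sqrt{\pi/2}
\]
on both sides of the graph, for all unit vectors $z$ and all $y\in\R^3$. For
$\|y\|\ge K+3$, the left side is at least $3/2$ once half of the $x_w$ have norm at
most $K$. On the remaining compact set of $(y,z)$, the law of large numbers holds
uniformly. The expectation is convex and even in $y$, so it is smallest at $y=0$,
where it tends to $\sqrt{\pi/2}$ as $K\to\infty$. This proves the claim.

Since $\|P_{uw}z\|=\|z\times(x_u-x_w)\|/\|x_u-x_w\|$, the claim and
\eqref{eq:forcebound} give
\begin{equation}\label{eq:absorb}
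\omega_u\|h_u\|\le(1-\eta)\avg_w\|P_{uw}h_u\|\quad\text{for all }u\text{ and }h.
\end{equation}

\medskip\noindent\textbf{Step 3: large forces are rare.}
Let $U=\{u:S_u>(\log N)^{1/4}\}$. By \eqref{eq:tail} and Markov's inequality, with
high probability $U$ contains at most a fraction $1/\log N$ of each side. For
$u\notin U$ we have $\omega_u\le C(\log N)^{-3/4}$. Every pair $ij$ satisfies
\[
\one_{i\in U}\|P_{ij}h_i\|+\one_{j\in U}\|P_{ij}h_j\|
\le\|P_{ij}h_{ij}\|+\one_{i\in U}\|h_j\|+\one_{j\in U}\|h_i\|.
\]
Averaging this over all pairs and using \eqref{eq:absorb}, we get
\[
\frac1M\sum_{u\in U}D_u\,\omega_u\|h_u\|\le(1-\eta)\Phibar(h)+\frac{\|h\|_1}{\log N}.
\]
So \eqref{eq:psiuniform} is at most $(1-\eta)\Phibar(h)+C(\log N)^{-3/4}\|h\|_1$.
We have $\alpha np/\log^2N=\Lambda^{1/4}(np/\log^2N)^{3/4}\to\infty$, so
Lemma~\ref{lem:rigid3} applies. It shows that this bound is less than $\Phi(h)$ for
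all reduced $h\ne0$. Lemma~\ref{lem:force}(i) gives recovery.
\end{proof}

For the converse we use Kolmogorov's lower exponential bound
\cite[Lemma 8.1]{LT} in the following form. If $S$ is a sum of independent centered
variables bounded by one, $b^2=\E S^2$, $s\to\infty$ and $s=o(b)$, then
$\P(S>sb)\ge e^{-(1+o(1))s^2/2}$.

\begin{proof}[Proof of failure]
Assume $\Lambda\le\Lambda_1$ for a fixed $\Lambda_1\in(0,\pi/24)$. Put $D=np$, and
define $\alpha_1\ge\alpha$ by $\alpha_1^4D=\Lambda_1\log^2N$. Then $\alpha_1\to0$
and $\alpha_1D/\log^2N\to\infty$. We consider only vertices $u$ on a side of size
$N$, for which $D_u=D$.

Suppose that ShapeFit recovers $X$. Apply \eqref{eq:necessary} to the motion that
equals $\hat x_u$ at $u$ and vanishes elsewhere, and multiply by $q\kappa/\lambda$.
By \eqref{eq:LR}, this positive factor is $\alpha+O_P(M^{-1/2})$. Since
$DM^{-1/2}\le1$, we obtain, uniformly in $u$,
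\begin{equation}\label{eq:vertexnecessary}
-\ip{Z_u}{\hat x_u}\le\alpha_1Q_u+O_P(1),\qquad\text{where }
Q_u=\sum_{e\in E_g,\ e\ni u}\|P_e\hat x_u\|.
\end{equation}

Fix a small $\eps>0$, put $s=\sqrt{(1-\eps)\log N}$, and let $B$ be the set of these
vertices with $\|x_u\|\ge s$. With high probability $|B|\ge\frac12N^{(1+\eps)/2}$.
For $u\in B$,
\[
\|P_{uw}\hat x_u\|=\frac{\|\hat x_u\times x_w\|}{\|x_u-x_w\|}\le1.
\]
The denominator is at least $s-s^{2/3}$ unless $\|x_w\|>s^{2/3}$, and with high
probability such $w$ form a fraction $O(s^{-4/3})$ of their side. By the uniform law
of large numbers on the sphere,
$\avg_w\|P_{uw}\hat x_u\|\le(1+o(1))\sqrt{\pi/2}/s$ for all $u\in B$. As
$\alpha_1D/(s\log N)\to\infty$, Chernoff's inequality gives, with high probability,
\[
Q_u\le(1+\eps)\alpha_1D\sqrt{\pi/2}\,/s\quad\text{for all }u\in B.
\]

Given $X$, the vectors $Z_u$ with $u\in B$ are independent, because vertices on the
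same side share no edge. By \eqref{eq:moments} and Kolmogorov's bound, each of them
satisfies $-\ip{Z_u}{\hat x_u}\ge s\kappa\sqrt{D/3}$ with probability at least
$N^{-(1-\eps)/2-o(1)}$. With high probability some $u\in B$ does so. For this
vertex, multiplying \eqref{eq:vertexnecessary} by $s/(\sqrt D\log N)$ gives
\[
(1-\eps)\frac{\kappa}{\sqrt3}\le(1+\eps)\sqrt{\frac{\pi\Lambda_1}2}+o(1).
\]
This is false for small $\eps$, because $\Lambda_1<\pi/24$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vote}}

\begin{proof}
Fix cameras $i\ne k$, and call the line spanned by $t_i-t_k$ their \emph{baseline}.
Each common neighbor $j$ gives a plane spanned by $v_{ij}$ and $v_{kj}$. Apart from
the two cameras, this plane depends only on the points labeled $J_{ij}$ and
$J_{kj}$. Given $t_i$, $t_k$ and the labels, it contains any prescribed line other
than the baseline with probability zero. Take three such planes with pairwise
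disjoint sets of labels. They are conditionally independent, so almost surely the
first two are distinct and the three share no line other than the baseline.

Let $K=\ns p^2$. By Chernoff's inequality, with high probability the following
holds for all pairs $i,k$. At least $\alpha^2K/2$ common neighbors have two good
edges, and each label occurs for only $o(K)$ common neighbors. So the baseline lies
in at least $\alpha^2K/2$ of the planes. If another line lay in that many, we could
greedily choose three of them with disjoint labels, which we have excluded. Hence,
among the lines in which two of the planes meet, the baseline lies in the most
planes.

No three cameras are collinear, so the baselines determine the cameras up to a
translation and a nonzero scalar. For each point $j$, draw the line with direction
$v_{ij}$ through each adjacent camera $i$. No four true positions are coplanar, so
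two of these lines meet only if their labels agree. With high probability, for all
$j$, the label $j$ occurs on at least $\alpha\nl p/2$ of the lines, and every other
label on $o(\nl p)$ of them. The point lying on the most lines is therefore the
image of $p_j$. A line through it comes from a good edge, whose direction fixes the
sign of the scalar.
\end{proof}

\end{document}
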